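# Plans That Are Never Executed: A Sharp Replanning Threshold for Uncertainty-Directed Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that explores a discounted MDP by solving a bonus-augmented model is often graded by the value of its current stationary policy. We ask how often such an agent can afford to replan. If it replans at every step, as EUBRL (Ma & Lee, 2025) does, it can *procrastinate*: it keeps planning a costly experiment and keeps cancelling it. On a deterministic three-state MDP this gives nearly linear regret, so the discounted regret and sample complexity theorems stated for EUBRL are false. No tuning gives a finite worst-case sample complexity, and the same holds for count-based and Bernstein bonuses. We then let the agent keep its plan with probability $\gamma^\kappa$ per step, $\kappa\ge1$. With a Bernstein bonus, the exponent of $1/\epsilon$ in the sample complexity is exactly $\max\{2,\kappa\}$, and the agent is nearly minimax-optimal for all $\kappa<2$. EUBRL itself regains its intended rates at $\kappa=1$.

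## 1 Introduction

If an agent may change its mind at every step, does it ever carry out the exploration that it plans? Analyses of optimistic exploration need the answer to be yes. They argue that a poor policy must lead somewhere unfamiliar, and that going there produces data. The second half of the argument assumes that the policy lasts until the agent arrives.

EUBRL (Ma & Lee, 2025) puts this assumption to the test. It solves its model afresh at every step, its reward responds to every visit, and it is graded by the value of following its current policy forever. The plan that is graded can therefore differ from the behavior that collects the data. Earlier guarantees for this metric avoid the issue by switching policies slowly (Zhang, Zhou & Ji, 2021; Ji & Li, 2023), without showing that any restraint is necessary.

We determine how much restraint is needed. Our contributions are as follows:

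- We give a deterministic MDP on which EUBRL takes only $O(\sqrt T)$ suboptimal actions but has regret $\Omega(T/\sqrt{\log T})$.
- We show that an agent keeping its plan with probability $\gamma^\kappa$ can make $\Omega(\epsilon^{-\kappa})$ mistakes, for three standard families of rewards and every tuning. With replanning at every step, the number is unbounded.
- We prove a matching upper bound for a Bernstein bonus, which places the threshold at $\gamma^2$. The same analysis repairs EUBRL.

We know of no earlier lower bound that separates stationary-policy regret from the regret of the executed actions, and no earlier sharp threshold on the replanning rate.

## 2 Preliminary

An MDP has $S$ states, at most $A$ actions in each state, rewards in $[0,1]$ with mean $r$, transition kernel $P$, and discount $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. At a given state-action pair, $Pf$ and $\operatorname{Var}f$ denote the mean and variance of $f$ at the next state. Hats denote empirical versions.

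At time $t$ the agent holds a stationary policy $\pi_t$, its *plan*, and plays $\pi_t(s_t)$. Following Ma & Lee, set $\Delta_t=V^\star(s_t)-V^{\pi_t}(s_t)$ and
$$\text{Regret}(T)=\sum_{t\le T}\Delta_t,\qquad \mathcal N_\epsilon=\sum_{t\ge1}\mathbf 1(\Delta_t>\epsilon).$$
The sample complexity $\mathcal N_\epsilon$ counts *mistakes*. As in that paper, *nearly minimax-optimal* means matching, up to logarithms, the rate $\sqrt{SAH^3T}$ for large $T$ (He et al., 2021) or $SAH^3/\epsilon^2$ for small $\epsilon$ (Lattimore & Hutter, 2012).

## 3 Methodology

### 3.1 Planning Rules

Let $n$ be the number of visits to $(s,a)$. The planner solves
$$Q(s,a)=\Big(1-\frac u{\sqrt n}\Big)\hat r+b+\gamma\hat PV,\qquad V(s)=\min\Big\{B,\max_aQ(s,a)\Big\},\tag{1}$$
with $Q(s,a)=+\infty$ if $n=0$. It returns any policy greedy for $Q$. We consider three rules, each with a tuning parameter $\eta\ge1$.

| Rule | $u$ | $b$ |
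|---|---|---|
| Guided | any value in $(0,1]$ | $\eta/n$ |
| Count | $0$ | $\eta n^{-\alpha}$, with $0<\alpha\le1$ |
| Bernstein | $0$ | $\max\big\{\eta^2H/n,\ \eta\sqrt{(1+\gamma^2\widehat{\operatorname{Var}}V)/n}\big\}$ |

The guided rule is the frequentist form of EUBRL, for which Theorems 2 and 3 of Ma & Lee are stated. Here $u=1/\mathcal E_{\max}$, and our $\eta$ is their scaling factor divided by $\mathcal E_{\max}$. The count rule includes the bonuses of Strehl & Littman (2008) and Lee & Oh (2025). The Bernstein rule adapts the monotone bonus of Zhang, Ji & Du (2021).

We take $B=H$ for the Bernstein rule and in all upper bounds. The lower bounds for the other two rules allow any finite $B\ge H$, including values so large that no tried pair is ever truncated.

### 3.2 Algorithm

> **Algorithm 1: Planning with persistence $q\in[0,1)$**
>
> Compute $\pi_1$ from (1). For $t=1,2,\dots$:
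> 1. Play $\pi_t(s_t)$ and record the reward and the next state.
> 2. With probability $q$, independently of everything else, set $\pi_{t+1}=\pi_t$. Otherwise compute $\pi_{t+1}$ from (1) using all the data.

EUBRL is the guided rule with $q=0$. For $q=\gamma^\kappa$ and $\gamma$ near one, the agent replans about $\kappa$ times per effective horizon.

## 4 Theoretical Analysis

We address two questions: **(1)** what goes wrong without persistence, and **(2)** how much persistence is enough. The proofs are in Appendices A–C.

### 4.1 Replanning at Every Step

**Theorem 1 (Procrastination).** *There are absolute constants $c,C>0$ with the following property. Let $\gamma=(7-3\sqrt5)/2$ and use the guided rule with $q=0$. Let $m,T$ be integers with $m\ge8\eta$ and $Cm^{3/2}\le T\le m^2$. There is a deterministic MDP with three states, each having ten actions, such that during the first $T$ steps:*

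1. *at most $36m$ executed actions are suboptimal;*
2. *at least $cT^2/m^2$ steps have $\Delta_t>\eta/(25m)$.*

For fixed $S,A,\gamma,\delta$, Ma & Lee take $\eta\asymp\sqrt{T/\log T}$ for regret and $\eta\asymp1/\epsilon$ for sample complexity. In the first case, apply Theorem 1 with $m=\lceil\sqrt T+8\eta\rceil$. In the second, apply it with $m=\lfloor\eta/(25\epsilon)\rfloor$ and $T=m^2$.

**Corollary 1.** *With these tunings, EUBRL has worst-case regret $\Omega(T/\sqrt{\log T})$ and worst-case sample complexity $\Omega(\epsilon^{-4})$. Hence Theorems 2 and 3 of Ma & Lee (2025) do not hold as stated.*

The gap is in their bound on $\sum_tJ^t_\gamma(s_t)$. The function $J_\gamma^t$ is defined through $\pi_t$ but is unrolled along the executed trajectory. That step requires $a_{t+l}=\pi_t(s_{t+l})$, whereas the agent plays $\pi_{t+l}(s_{t+l})$.

In our example, an experiment is nearly tied with carrying on. Approaching it uses up a little of the bonus that made it attractive, so the agent carries on. Carrying on uses up a little of the competing bonus, so the experiment returns to the plan.

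### 4.2 Lower Bounds under Persistence

The mechanism depends neither on the guided reward nor on a special discount factor.

**Theorem 2.** *Fix any of the three rules, $\gamma\in[2/3,1)$ and an integer $d\ge1$. There is a state-action space with $S\le d+2+H\log(d+1)$ and $A\le3$ for which the following holds. For every $\eta\ge1$, $q\in[0,1)$ and integer $K\ge1$, there is an MDP on this space such that, with probability at least $0.9-(K+3)q^d$, at least $K$ steps have $\Delta_t>\gamma^d/5$.*

**Corollary 2.** *Let $\gamma\ge2/3$. For each rule and every tuning:*

1. *If $q=0$, then for every $K$ some MDP with $S\le H+3$ has $\mathcal N_{1/8}\ge K$ with probability at least $0.9$.*
2. *If $q=\gamma^\kappa$ and $\epsilon\le1/8$, some MDP with $S=O(H\log(H/\epsilon))$ has $\mathcal N_\epsilon\ge\frac14(8\epsilon)^{-\kappa}-4$ with probability at least $0.65$.*

*Proof.* For the first claim take $d=1$. For the second take the largest $d$ with $\gamma^d\ge5\epsilon$, so that $q^d\le(8\epsilon)^\kappa$, and let $K=\lfloor(8\epsilon)^{-\kappa}/4\rfloor-3$. ∎

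### 4.3 Upper Bounds

Let $\ell=C_0\log(2SAH^2/(\epsilon\delta))$ for a large absolute constant $C_0$. The notation $\widetilde O$ hides a power of $\ell$ that depends on $\kappa$.

**Theorem 3.** *Let $\epsilon\in(0,H]$, $\delta\in(0,1)$ and $q=\gamma^\kappa$ with $\kappa\ge1$. On every MDP, with probability at least $1-\delta$,*
$$\mathcal N_\epsilon\le\widetilde O\Big(\frac{SAH^3}{\epsilon^2}+\frac{S^2AH^{1+\kappa}}{\epsilon^\kappa}\Big)\quad\text{for the Bernstein rule with }\eta=4\sqrt\ell,$$
$$\mathcal N_\epsilon\le\widetilde O\Big(\frac{SAH^{2+\kappa}}{\epsilon^{1+\kappa}}+\frac{S^2AH^{1+\kappa}}{\epsilon^\kappa}\Big)\quad\text{for the guided rule with }\eta=\frac{6H^2\ell^2}{\epsilon}.$$
*Given $T$, a suitable choice of $\epsilon$ yields*
$$\mathrm{Regret}(T)\le\widetilde O\Big(\sqrt{SAH^3T}+H(S^2AH)^{1/\kappa}\,T^{1-1/\kappa}\Big)$$
*for the Bernstein rule, and also for the guided rule when $\kappa=1$.*

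At $\kappa=1$ the guided rule thus attains both rates announced by Ma & Lee, up to logarithmic factors.

### 4.4 The Replanning Threshold

Fix a rule, $\gamma\ge2/3$ and $q=\gamma^\kappa$. Let $p(\kappa)$ be the infimum of those $p$ for which some tuning $\eta(S,A,\epsilon)$ guarantees $\mathcal N_\epsilon\le\operatorname{poly}(S,A)\,\epsilon^{-p}$ with probability $3/4$, on all MDPs and for all $\epsilon\le1$.

**Theorem 4 (Sharp Threshold).** *For every $\kappa\ge1$, all three rules have $p(\kappa)\ge\max\{2,\kappa\}$, and the Bernstein rule has*
$$p(\kappa)=\max\{2,\kappa\}.$$
*Its sample complexity is nearly minimax-optimal for $\gamma^2<q\le\gamma$. For $q<\gamma^2$, this fails for all three rules and every tuning.*

*Proof.* Corollary 2 gives $p\ge\kappa$ and covers $q=0$. Theorem 3 gives the upper bounds. For $p\ge2$, take one state and two Bernoulli actions whose means are near $1/2$ and differ by $2\epsilon/H$. An agent making at most $K$ mistakes identifies the better action by a majority vote over its first $2K+1$ steps. This requires $K=\Omega(\epsilon^{-2})$ (Mannor & Tsitsiklis, 2004). ∎

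Intuitively, a pair $l$ steps ahead has weight $w=\gamma^l$ in the plan's value, and the plan survives until then with probability $w^\kappa$. The pair matters until $w/\sqrt n\approx\epsilon$. This takes $w^2/\epsilon^2$ visits, and hence $w^{2-\kappa}/\epsilon^2$ attempts. Over $w\in[\epsilon,1]$, nearby pairs dominate when $\kappa<2$ and distant pairs dominate when $\kappa>2$.

## 5 Related Works

**Plans and behavior.** Kakade (2003) and He et al. (2021) evaluate the non-stationary policy that the algorithm executes. Ji & Li (2023, Remark 1) note that no conversion to the stationary metric is known, and expect the stationary one to be harder. Zamir et al. (2026) expect good guarantees to carry over between such definitions. Theorem 1 shows that they can differ by a factor of nearly $\sqrt T$ on one instance.

**Slow switching.** For the stationary metric, Zhang, Zhou & Ji (2021) attain the minimax sample complexity when $\epsilon\le S^{-2}A^{-2}H^{-14}$, as reported by Ji & Li. Theorem 3 with $\kappa=1$ needs only $\epsilon\le H/S$. Ji & Li attain minimax regret for $T\ge SAH^{13}$, which is incomparable with our range $T\ge S^3AH$. Both of those algorithms are model-free and restrict their updates. Ours stores a model and replans on a constant fraction of all steps.

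**Commitment.** Resampling a model at every step is known to make Thompson sampling dither (Guez et al., 2014). That failure harms the actions, while in Theorem 1 almost all actions are optimal. The random schedule of Algorithm 1 with $q=\gamma$ is due to Xu et al. (2024), who use it for posterior sampling with average reward.

**Techniques.** The quadratic correction in Lemma 3 is the quasi-optimism argument of Lee & Oh (2025), from whom we also take the device of stopping when a count doubles. The monotonicity argument for the Bernstein bonus is from Zhang, Ji & Du (2021). Zamir et al. (2026) use such a bonus in discounted MDPs with a doubling schedule.

## 6 Conclusion

Frequent replanning can keep an agent's plan poor long after its behavior has become good. For the Bernstein rule, the critical probability of keeping a plan is $\gamma^2$.

Some questions remain open. For the guided rule with $\kappa>1$ we prove only $\max\{2,\kappa\}\le p(\kappa)\le1+\kappa$. Our regret lower bound covers only $q=0$. The hard instances are finely tuned to $\eta$ and say nothing about typical environments. They do not cover time-dependent bonuses, frozen statistics or the posterior-mean versions of EUBRL, although the discounted guarantees stated for the last rest on the same unrolling step.

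## Appendix A: Proof of Theorem 1

Auxiliary notation is local to each appendix. The *index* of a deterministic pair with reward $\varrho$ and count $n$ is
$$F(\varrho,n)=(1-u/\sqrt n)\varrho+b(n),\qquad F(\varrho,0)=\infty.$$
Since $(1-\gamma)B\ge1$, a pair with index below $1$ has $Q<B$.

### A.1 Construction

The discount satisfies $(1+\gamma)^2=9\gamma$ and $1+\gamma+\gamma^2=8\gamma$. Put
$$r=\frac{2\eta}m\le\frac14,\qquad m'=m-8,\qquad J=\lceil T/27\rceil+2,\qquad W=\Big\lfloor\frac{J^2}{4m^2}\Big\rfloor.$$
Taking $C$ large makes $m$ and $J/m$ as large as we wish. It also ensures $J\le m^2/9$ and $4m\le W\le J/36$.

For $\varrho\le3r$, the function $F(\varrho,\cdot)$ is strictly decreasing on $(0,m^2/9]$. Write $f(n)=F(r,n)$ and $\phi(j)=F(3r,j)$. The construction rests on the identity
$$9f(n)=\phi(n/9)+6r.\tag{2}$$
Choose $\xi\in(0,r/100)$ such that
$$8\xi<\phi(n/9)-\phi(\lfloor n/9\rfloor+1)\qquad\text{for all integers }1\le n\le9(J-2),$$
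and set $\theta=3r/4+\xi$. Define $r_e$ and $r'$ by $F(r_e,m)=\theta$ and $F(r',m')=\phi(J)$. Since $\eta/m=r/2$, we have $r_e\in[0,r/2]$ and $r'\in[2r,3r]$.

The MDP starts at $x$ and has the following actions.

| State | Action | Reward | Next state |
|---|---|---|---|
| $x$ | nine identical copies | $3r$ | $y$ |
| $x$ | $e'$ | $r'$ | $y$ |
| $y$ | forward | $r$ | $z$ |
| $y$ | $e$ | $r_e$ | $x$ |
| $y$ | eight self-loops | $0$ | $y$ |
| $z$ | forward | $r$ | $x$ |
| $z$ | nine self-loops | $0$ | $z$ |

Under the policy that uses a copy and goes forward, $e$ has advantage $r_e-3r/4\le-r/4$. Each self-loop has advantage at most $-r$, and $e'$ has advantage at most $0$. So this policy is optimal.

### A.2 The Index at $x$

Let $w_\nu$ be the largest index at $x$ after $\nu$ departures from $x$. Consider the indices of the copies at counts below $J$ and of $e'$ at counts below $m'$. These $9J+m'$ numbers exceed $\phi(J)$. All actions at $x$ have the same successor, so the agent uses them up in non-increasing order. At most $9j+m'$ of them exceed $\phi(j)$. Hence
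$$w_\nu\le\phi(j)\qquad\text{if }9j+m'\le\nu<9J+m'.\tag{3}$$

For $J-W\le j<J$,
$$\phi(j)-\phi(J)\le\frac{2\eta W}{J^2}\le\frac r{4m}\le F(r',m'-1)-F(r',m').$$
The last inequality holds because the right side is at least $\eta/m^2-\frac32r(m-9)^{-3/2}$. So at least $9(j+1)+m'$ of the listed numbers are at least $\phi(j)$. Since $m=m'+8$,
$$w_\nu\ge\phi(j)\qquad\text{if }J-W\le j<J\text{ and }\nu\le9j+m.\tag{4}$$

### A.3 The Actions Are Good

Let $n$ be the number of completed laps, that is, of moves from $z$ to $x$. Whenever the agent is at $x$ or $y$, both forward pairs have count $n$. During the first $T$ steps, $n\le9(J-2)$.

We claim that $e$ is used at most $m$ times. Suppose the agent is at $y$ and $e$ is greedy with count $m$. Then $n\ge1$, since otherwise forward is untried. Also $V(y)=Q(y,e)=\theta+\gamma V(x)<B$.

We have $V(z)\ge\min\{B,f(n)+\gamma V(x)\}$. If this minimum were $B$, then $f(n)\ge(1-\gamma)B$, and forward would have $Q\ge B$ at $y$, which is impossible. Therefore
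$$Q(y,\text{forward})\ge(1+\gamma)f(n)+\gamma^2V(x).$$
Moreover $V(x)\le(w_\nu+\gamma\theta)/(1-\gamma^2)$, where $\nu=n+m+1$. Combining these with (2),
$$Q(y,e)-Q(y,\text{forward})\le\frac{\gamma}{1+\gamma}\big(8\theta+w_\nu-9f(n)\big)=\frac\gamma{1+\gamma}\big(8\xi+w_\nu-\phi(n/9)\big).$$
Since $\nu=n+9+m'$, (3) gives $w_\nu\le\phi(\lfloor n/9\rfloor+1)$. The right side is then negative, a contradiction.

It follows that there are fewer than $9J+m'$ departures from $x$, so $e'$ is used at most $m'$ times.

Next, $f\ge r/2$, so $V(y),V(z)\ge r/2$. A self-loop with count $N\ge1$ is therefore greedy only if $\eta/N\ge(1-\gamma)r/2$. Each of the 17 self-loops is thus used at most $2m$ times. This proves the first assertion. It also shows that $n$ laps take at most $3n+36m$ steps.

### A.4 The Plans Are Bad

Let $J-W\le j\le J-2m$. There are at least $W/2\ge cT^2/m^2$ such integers. Consider the arrival at $x$ that completes lap $n=9j$, which occurs within the first $T$ steps. The index of $e$ is then at least $\theta$, and by (4) the best index at $x$ is at least $\phi(j)$.

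Suppose the plan goes forward at both $y$ and $z$. Since $f(n)<1$ and $\phi(j)<1$,
$$V(y)=(1+\gamma)f(n)+\gamma^2V(x),\qquad V(x)\ge\phi(j)+\gamma V(y).$$
Solving for $V(x)$ and using (2),
$$Q(y,e)-Q(y,\text{forward})\ge\tfrac18\big(8\theta+\phi(j)-9f(n)\big)=\xi>0,$$
a contradiction. So the plan uses $e$ or a self-loop at $y$, or a self-loop at $z$. Consequently
$$\Delta_t\ge\min\{\gamma r/4,\gamma^2r\}=2\gamma^2\eta/m>\eta/(25m).\qquad∎$$

## Appendix B: Proof of Theorem 2

### B.1 Construction

On deterministic pairs, each rule has a convex, strictly decreasing bonus $b(n)$ with $b(1)\ge1$ and $b(n+1)\ge b(n)/2$. For some $\alpha\in(0,1]$ we also have $b(x)\ge\eta x^{-\alpha}$, with equality for large $x$. Let $m$ be the least integer with $b(m)\le1/2$, and put $\theta=b(m)\in(1/4,1/2]$.

Write $[j]=\sum_{i<j}\gamma^i$. For the guided rule, let $k$ be the least integer with $\gamma^k[d+1]<1$. For the other rules, let $k=1$. In both cases $1\le k\le1+H\log(d+1)$. Define
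$$c_1=\gamma[d],\qquad c_2=(1-\gamma^{d+1})[k],\qquad c_3=\gamma^k[d+1].$$
Then $c_3\ge2/3$ and $c_1-c_2=c_3-1$. Thus $c_1<c_2$ for the guided rule. For the other rules $c_1>c_2$, because $\gamma(1+\gamma)>1$.

Deterministic forward actions form the path
$$x_0\to\dots\to x_{d-1}\to y_0\to\dots\to y_{k-1}\to z,$$
which starts at $x_0$. They pay $0$ at each $x_i$ and $\sigma$ at each $y_i$. The single action at $z$ pays $\rho$, moves to $x_0$ with probability $\beta$, and otherwise stays. At $y_0$ there is also a *return* action $e$ to $x_0$, with reward $0$. The remaining choices depend on the rule.

- **Guided rule.** Set $M=m$ and let $\sigma\downarrow0$.
- **Other rules.** Set $\sigma=0$ and let $M\to\infty$. Add a second return action $e'$ whose reward $r'$ satisfies $r'+b(M-m)<\theta<r'+b(M-m-1)$.

Call $e$ *finished* after $m$ uses, and $e'$ after $M-m$ uses. An unfinished return has index above $\theta$. On finishing, $e$ has index $\theta$ and $e'$ has index below $\theta$. Finally, define
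$$\psi(x)=c_1b(x+M)-c_2b(x)+c_2u\sigma/\sqrt x,\qquad x\ge1.$$

**Lemma 1.** *Far enough along the relevant limit, there are a number $\tau$ and a set $\mathcal W$ of $K+1$ positive integers such that, for $1\le n\le\max\mathcal W$:*

1. *$\psi(n)>\tau$ if $n\in\mathcal W$, and $\psi(n)<\tau$ otherwise;*
2. *$\psi(n)-\gamma\big(b(n+M)-b(n+M+1)\big)<\tau$.*

*Moreover, $\tau\to0$ and $\min\mathcal W\to\infty$.*

*Proof.* The function $\psi$ is eventually positive and tends to $0$. So it attains a positive maximum at some $x^*$.

For the guided rule, $\psi(x^*)>0$ gives $c_2u\sigma\sqrt{x^*}>(c_2-c_1)\eta$, so $x^*\to\infty$. Then $\psi'(x^*)=0$ gives $u\sigma\sqrt{x^*}\le2\eta$. For the other rules, $\psi(x^*)>0$ gives $(x^*/(x^*+M))^\alpha>c_2/c_1$, so $x^*=\Omega(M)$.

In both cases $\psi'(x^*)=0$ and $|\psi''|=O((x^*)^{-\alpha-2})$ on $[x^*/2,x^*]$, while
$$2h:=\gamma\big(b(x^*+M)-b(x^*+M+1)\big)\asymp(x^*)^{-\alpha-1}.$$
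By Taylor's theorem, eventually $\psi(n)>\psi(x^*)-h$ for the $K+1$ largest integers $n\le x^*$.

Choose $\tau\in(\psi(x^*)-2h,\ \psi(x^*)-h)$ different from every $\psi(n)$. Let $\mathcal W$ consist of the first $K+1$ integers with $\psi(n)>\tau$. This gives (1). As $\max\mathcal W\le x^*$, convexity of $b$ gives (2).

Finally, $\psi(x^*)\le c_1b(x^*)+c_2\sigma\to0$, so $\tau\to0$. For each fixed $n$, $\psi(n)$ has a negative limit, so $\min\mathcal W\to\infty$. ∎

Set $\rho=(\theta+\tau-c_2\sigma)/c_3$. Fix $\sigma$ and $M$ far enough along the limit that $\rho<1$, $c_3\rho>1/4$, and $\sigma+b(n)<1$ for all $n\ge\min\mathcal W$.

### B.2 The Decision at $y_0$

*Round $n$* starts on entering $x_0$ from $z$ for the $n$-th time, and round $0$ starts at time one. A round ends when forward is played at $y_0$.

Consider a plan computed in round $n\ge1$ or during the preceding stay at $z$. Let $\theta'$ be its best return index and $\nu_i$ its count at $x_i$. If $j$ returns had been made in total, then $\nu_i\in\{n+j,n+j+1\}$. Define
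$$U=[k]F(\sigma,n)+\gamma^kV(z),\qquad G=\theta'+\sum_{i<d}\gamma^{i+1}b(\nu_i)-(1-\gamma^{d+1})U.$$
Substituting the definition of $\rho$ gives
$$G=(\theta'-\theta)+\sum_{i<d}\gamma^{i+1}\big(b(\nu_i)-b(n+M)\big)+\psi(n)-\tau+c_3\Big(\rho-\frac{V(z)}H\Big).\tag{5}$$

**Lemma 2.** *If $\theta'\le\theta$ and $G<0$, the plan goes forward at $y_0$. If $n\in\mathcal W$ and $G>0$, it returns.*

*Proof.* Suppose a return of index $\theta'\le\theta$ is greedy. Its $Q$-value is below $B$, so it equals $V(y_0)$. Unrolling the loop gives
$$(1-\gamma^{d+1})V(y_0)\le\theta'+\sum_{i<d}\gamma^{i+1}b(\nu_i).$$
If some $y_i$ with $i\ge1$ were truncated, then $F(\sigma,n)\ge(1-\gamma)B$, and forward would have $Q\ge B$ at $y_0$. So no such state is truncated, and $U=Q(y_0,\text{forward})\le V(y_0)$. Hence $G\ge0$.

Now suppose $n\in\mathcal W$ and forward is greedy. All forward indices are below $1$, so no state before $z$ is truncated. The best return then has $Q$-value $U+G$, and forward has $U$. Hence $G\le0$. ∎

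### B.3 The Trajectory

Let $E_1$ be the event that each of the first $\max\mathcal W$ stays at $z$ includes a replanning after at least $J$ steps of that stay. On $E_1$, every plan used in rounds $1,\dots,\max\mathcal W$ is of the kind considered above. It has seen at least $J$ transitions from $z$, of which at most $\max\mathcal W$ were exits.

For all three rules, (1) then gives $V(z)\to\rho H$ uniformly as $J\to\infty$. Fix $J$ so that the last term of (5) is smaller in absolute value than all the finitely many margins in Lemma 1. Then fix $\beta>0$ so small that $\Pr(E_1)\ge0.9$ and
$$V^\star(x_0)\ge\frac{\gamma^{d+k}\rho}{1-\gamma(1-\beta)}>\frac{\gamma^d}5.$$
The second requirement can be met because $\gamma^kH\rho\ge c_3\rho>1/4$.

A *pass* is a walk from $x_0$ to $y_0$. Call it *critical* if it opens a round in $\mathcal W$, or if it directly follows the use that finishes a return action. There are at most $K+3$ critical passes, and each is known to be critical when it starts.

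Let $E_2$ be the event that in every critical pass the agent replans after leaving $x_0$ and before acting at $y_0$. Then $\Pr(E_2)\ge1-(K+3)q^d$. We work on $E_1\cap E_2$, in rounds up to $\max\mathcal W$.

**No finished action is used again.** Consider the first such use, in round $n$. By $E_2$, the plan was computed after that action finished. So $n\ge1$, since in round $0$ forward is untried. All returns were finished when the plan was computed, since an unfinished one would have a larger index and the same successor. Thus $\theta'=\theta$ and every $\nu_i\ge n+M$.

If $n\notin\mathcal W$, then (5) and Lemma 1(1) give $G<0$. If $n\in\mathcal W$, the current pass either opens the round or follows the last finishing use. It is therefore critical, so $\nu_0=n+M+1$, and Lemma 1(2) gives $G<0$. Both cases contradict Lemma 2. In particular, all these rounds end.

**All returns are finished by the end of round $\min\mathcal W$.** In that round, while fewer than $M$ returns have been made, the plan has $\theta'>\theta$ and every $\nu_i\le n+M$. So $G>0$ and the agent returns.

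**Each later round in $\mathcal W$ opens with a mistake.** The plan held at its first step has $\theta'=\theta$ and every $\nu_i=n+M$. So $G>0$, and the plan selects $e$. Followed forever from $x_0$, this plan earns nothing. Hence $\Delta_t=V^\star(x_0)>\gamma^d/5$. There are $K$ such rounds. ∎

## Appendix C: Proof of Theorem 3

Put $\lambda=\epsilon/(H\ell)\le1/8$ and $n_0=\lceil e^{\ell/4}\rceil$. For a pair with count $n\ge1$, write $\iota=\ell/\min\{n,n_0\}$ and $v=\operatorname{Var}V^\star$. For large $C_0$,
$$\iota\le\frac{\lambda^2}{100SH^2}\qquad\text{whenever }n>n_0.\tag{6}$$
Below, $C$ denotes absolute constants that do not depend on $C_0$.

### C.1 High Probability Events

We use Hoeffding's and Bernstein's inequalities, together with two further bounds for $n$ i.i.d. samples.

- For values in $[0,H]$, the sample mean is within $\sqrt{2x\widehat{\operatorname{Var}}/n}+3Hx/n$ of the mean with probability at least $1-3e^{-x}$ (Audibert et al., 2009, Theorem 1).
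- On $S$ outcomes, $\Pr(n\,\mathrm{KL}(\hat P\Vert P)>x)\le(n+1)^Se^{-x}$ (Cover & Thomas, 2006, Theorem 11.2.1).

Apply these at level $x_n=\log(100SAn^2/\delta)$, or $2Sx_n$ for the last, and note that $x_n/n\le\iota$. With probability at least $1-\delta/3$, for all pairs, all $n\ge1$ and $f\in\{V^\star,(V^\star)^2/H\}$,
$$|\hat r-r|\le\sqrt\iota,\qquad|(\hat P-P)f|\le\sqrt{2\iota\min\{\operatorname{Var}f,\widehat{\operatorname{Var}}f\}}+3H\iota,\qquad\mathrm{KL}(\hat P\Vert P)\le2S\iota.\tag{7}$$
Lemmas 3–5 concern plans computed from data satisfying (7).

We also use the following inequality. For $f\ge0$, at any pair $(s,a)$,
$$\gamma\operatorname{Var}f\le\gamma Pf^2-f(s)^2+2\|f\|_\infty\big(f(s)-\gamma Pf\big)_+.\tag{8}$$
It follows from $\gamma(Pf)^2\ge(\gamma Pf)^2$ and a difference of squares.

### C.2 Quasi-Optimism

**Lemma 3.** *For both rules, (1) has a unique solution $V\in[0,H]^S$, and $V\ge V^\star-6\lambda H$.*

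*Proof.* Let $\mathcal T$ be the operator defined by (1).

*Guided rule.* Here $\mathcal T$ is a monotone contraction on $\mathbb R^S$ that preserves $[0,H]^S$. Let
$$U=V^\star+2\lambda(V^\star)^2/H-6\lambda H\le H.$$
It suffices to show $\mathcal TU\ge U$. Take an optimal action at $s$, which we may assume has been tried. By (7), AM–GM and $\operatorname{Var}((V^\star)^2/H)\le4v$,
$$(1-u/\sqrt n)\hat r\ge r-\lambda-\iota/\lambda,$$
$$\hat PV^\star\ge PV^\star-\lambda v/H-4H\iota/\lambda,$$
$$\hat P(V^\star)^2/H\ge P(V^\star)^2/H-4\lambda v/H-4H\iota/\lambda.$$
By (8), $\gamma P(V^\star)^2\ge V^\star(s)^2+\gamma v-2H$. By the choice of $\eta$ and (6), $b\ge6H\iota/\lambda-\lambda$. Combining these and using $1+\gamma H=H$, the backup of $U$ at this pair is at least
$$U(s)+(1-8\lambda)\gamma\lambda v/H\ge U(s).$$

*Bernstein rule.* Consider $V\mapsto\gamma\hat PV+b$ on $[0,H]^S$. Where the first term of the maximum is active, the partial derivative in $V(y)$ is $\gamma\hat P(y)$. Where the second is active, it is
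$$\gamma\hat P(y)\bigg[1+\frac{\gamma\eta\,(V(y)-\hat PV)}{\sqrt{n(1+\gamma^2\widehat{\operatorname{Var}}V)}}\bigg],$$
and the denominator is at least $\eta H$. In both cases the partial derivatives are nonnegative and sum to $\gamma$. Integrating along segments gives
$$\mathcal TV'-\mathcal TV\le\gamma\|(V'-V)_+\|_\infty,$$
so $\mathcal T$ is a contraction.

For $n\le n_0$, the bonus at $V^\star$ is at least $8H\iota+2\sqrt{\iota(1+\gamma^2\widehat{\operatorname{Var}}V^\star)}$. By (7), this covers the error in $\hat r+\gamma\hat PV^\star$. For $n>n_0$, that error is at most $\lambda$ by (6). Thus $\mathcal TV^\star\ge V^\star-\lambda$, and so $\|(V^\star-V)_+\|_\infty\le\lambda H$. ∎

### C.3 Boundedness of Accuracy

Let $g=V-V^\star+6\lambda H\in[0,2H]$ and $\operatorname{gap}(s,a)=V^\star(s)-r-\gamma PV^\star\ge0$.

**Lemma 4.** *At a greedy pair with $n\ge1$,*
$$\operatorname{gap}+g(s)-\gamma Pg\le Z:=\frac{\gamma\operatorname{Var}g}{8H}+C\Big[\lambda+\frac{\mu(1+v)}H+H\iota\Big(S+\frac1\mu\Big)\Big].$$
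*This holds with $\mu=\lambda$ for the guided rule, and with every $\mu>0$ for the Bernstein rule.*

*Proof.* The left side equals $V(s)-r-\gamma PV+6\lambda$. By (1) and (7), it is at most
$$6\lambda+b+\sqrt\iota+\sqrt{2\iota v}+3H\iota+\gamma(\hat P-P)g.$$
For $|h|\le1$, the variational formula for relative entropy and $e^h\le1+h+h^2$ give $\hat Ph\le2S\iota+Ph+Ph^2$. Taking $h=(g-Pg)/(16H)$ yields
$$(\hat P-P)g\le\frac{\operatorname{Var}g}{16H}+32SH\iota.$$
Taking $h=(V-PV)^2/H^2$ yields $\widehat{\operatorname{Var}}V\le4v+4\operatorname{Var}g+2SH^2\iota$. By AM–GM, the Bernstein bonus therefore satisfies
$$b\le C\sqrt{\iota(1+v)}+\frac{\gamma\operatorname{Var}g}{16H}+CSH\iota.$$
The guided bonus is at most $6H\iota/\lambda$. Finish with $\sqrt{\iota(1+v)}\le\mu(1+v)/H+H\iota/\mu$. ∎

### C.4 From Plans to Executed Steps

Suppose step $t$ raises the count of its pair to $j$. Call it a *doubling step* if $j\le2n_0$ and $j\in\{1,2,4,\dots\}$. Put
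$$\chi_t=\frac{\mathbf 1(j\le2n_0)}j+\mathbf 1(t\text{ is a doubling step}).$$
On every trajectory, $\sum_t\chi_t\le\Sigma:=SA\ell$.

Call time $t$ *fresh* if no doubling step has been executed since $\pi_t$ was computed. Let $L$ be the least integer with $\gamma^L\le\lambda$, so that $L\le1+H\log(1/\lambda)$. Let $X_t=\sum_{l<L}\chi_{t+l}$, and let $\mathcal F_t$ be the history including $s_t$ and $\pi_t$. Define
$$\Gamma=S\lambda^{1-\kappa}+\begin{cases}\lambda^{-1}&\text{(Bernstein rule)},\\ \lambda^{-\kappa}&\text{(guided rule)}.\end{cases}$$

**Lemma 5.** *At every fresh time, $\Delta_t\le\epsilon/2+CH\ell\,\Gamma\,\mathbb E[X_t\mid\mathcal F_t]$.*

*Proof.* Let $\mathbb E^\pi$ refer to the continuation from time $t$ in which $\pi_t$ is kept forever. The quantities $n,\iota,g$ remain those from which $\pi_t$ was computed. Let $\nu$ be the smaller of $L$ and the first $l\ge0$ for which $t+l$ is a doubling step. Then $\nu$ is a stopping time, and by freshness every pair used before it has $n\ge1$. Write
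$$\langle f\rangle=\mathbb E^\pi\sum_{l<\nu}\gamma^lf_{t+l},\qquad\omega=\mathbb E^\pi\gamma^\nu.$$

At depth $l$, apply Lemma 4 with $\mu_l=\lambda$ for the guided rule and $\mu_l=\lambda\gamma^{-l}$ for the Bernstein rule. This depth-dependent choice is what produces the threshold $\gamma^2$.

Telescoping gives
$$\Delta_t\le\langle\operatorname{gap}\rangle+H\omega\le\langle Z\rangle+3H\omega.$$
Since $(g(s)-\gamma Pg)_+\le Z$, telescoping (8) gives $\langle\gamma\operatorname{Var}g\rangle\le4H^2\omega+4H\langle Z\rangle$. Substituting this into $\langle Z\rangle$ and rearranging,
$$\Delta_t\le C\Big[H\omega+\lambda H+\frac{\langle\mu(1+v)\rangle}H+H\big\langle\iota(S+1/\mu)\big\rangle\Big].\tag{9}$$

Several parts of (9) are small.

- At every pair, $v\le P(V^\star)^2-V^\star(s)^2+2H(V^\star(s)-PV^\star+1)$. Hence $\mathbb E^\pi\sum_{l<L}v_{t+l}\le3H^2+2HL$. As $\gamma^l\mu_l\le\lambda$, the third term is at most $3\lambda(L+H)$.
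- By (6), pairs with $n>n_0$ contribute at most $\lambda H$ to the fourth term.
- The event $\nu=L$ contributes at most $\lambda H$ to the first term.

Since $\lambda(L+H)\le\epsilon(2+\log(H\ell/\epsilon))/\ell$, these parts and the second term contribute at most $\epsilon/2$ to (9) when $C_0$ is large.

Now let $l<\nu$ and $n\le n_0$. The interval $(n,2n]$ contains a power of two, and no doubling step has occurred. So the running count after the step is below $2n$, which gives $\iota\le2\ell\chi_{t+l}$. If $l=\nu<L$, then $\chi_{t+l}\ge1$.

For $l<L$ we have $\gamma^l>\lambda$, and therefore
$$\gamma^l\le q^l\lambda^{1-\kappa},\qquad\gamma^{2l}/\lambda\le q^l\max\{\lambda^{-1},\lambda^{1-\kappa}\}.$$
So $\gamma^l(S+1/\mu_l)\le2q^l\Gamma$ for both rules, and (9) becomes
$$\Delta_t\le\frac\epsilon2+CH\ell\,\Gamma\sum_{l<L}q^l\,\mathbb E^\pi\chi_{t+l}.$$
The agent keeps $\pi_t$ through step $t+l$ without replanning with probability $q^l$, independently of the transitions. Since $\chi\ge0$, this gives $q^l\,\mathbb E^\pi\chi_{t+l}\le\mathbb E[\chi_{t+l}\mid\mathcal F_t]$. ∎

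### C.5 Regret and Sample Complexity

Fix a residue class of $t$ modulo $L$. Along it, $X_t$ is $\mathcal F_{t+L}$-measurable and $\sum_tX_t\le\Sigma$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the exponentials of the partial sums of
$$\big(\tfrac12\mathbb E[X_t\mid\mathcal F_t]-X_t\big)/\Sigma$$
form a supermartingale. Apply Ville's inequality and a union bound over the $L$ classes. With probability at least $1-\delta/3$,
$$\sum_{t\ge1}\mathbb E[X_t\mid\mathcal F_t]\le2L\Sigma\big(1+\log(3L/\delta)\big).$$

There are at most $\Sigma$ doubling steps. Each is followed by a replanning within $\lceil H\ell\rceil$ steps, except with probability at most $\gamma^{H\ell}\le e^{-\ell}$. So with probability at least $1-\delta/3$, at most $\Sigma\lceil H\ell\rceil$ times are not fresh. Each of them has $\Delta_t\le H$.

Combining these two bounds with Lemma 5, with probability at least $1-\delta$,
$$\sum_{t\ge1}(\Delta_t-\epsilon/2)_+\le CSAH^2\ell^4\,\Gamma.\tag{10}$$
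Each mistake contributes more than $\epsilon/2$ to (10), which gives both bounds on $\mathcal N_\epsilon$.

For the Bernstein rule, or the guided rule with $\kappa=1$, (10) also gives
$$\text{Regret}(T)\le\frac{\epsilon T}2+\widetilde O\Big(\frac{SAH^3}\epsilon+\frac{S^2AH^{1+\kappa}}{\epsilon^{\kappa-1}}\Big).$$
Take $\epsilon=\min\{H,\ \sqrt{SAH^3/T}+H(S^2AH/T)^{1/\kappa}\}$. If the minimum is $H$, use the trivial bound $HT$ instead. ∎
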